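# A sharp stability threshold for the reweighted least squares algorithm in rank-based spline variable selection

Claude

*Autonomous unpublished manuscript*

**Abstract** Feng et al. (2015) compute their SCAD-penalized rank-based spline estimator by iteratively reweighted least squares, and leave the convergence of the algorithm open. We analyse it together with its safeguard of discarding very large weights. For continuous covariates, it almost surely cannot converge to a point at which some coefficient function lies in the flat part of the penalty. The accuracy of its iterates is governed by an explicit functional $\kappa$ of the error density. We assume a fixed number of bounded centred covariates, a regular error density, and $K$ basis functions with $K^3\log^2n=o(n)$. If $\kappa<2$, every iterate is asymptotically equivalent to the oracle estimator. If $\kappa>2$ and the tuning parameter is not too small, the iterates lose the oracle rate within $O(\log n)$ steps, even when started at the exact unpenalized rank estimator. For irrelevant covariates that are mean independent of the others, we construct a smooth error density under which all later iterates are inconsistent in the supremum norm. Finally, $\kappa>1/2$ always, $\kappa\le1$ for symmetric unimodal errors, and $\kappa\le1.040\ldots$ for log-concave errors. These three constants are sharp, while sufficiently skewed lognormal errors have $\kappa>2$.

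**Keywords** Hardy's inequality · Iteratively reweighted least squares · Oracle property · Polynomial spline · Rank regression · SCAD

## 1 Introduction

We work with the varying coefficient model
$$Y=X^T\beta(U)+\varepsilon, \tag{1}$$
in which $X\in\mathbb R^p$, $U\in[0,1]$, and $\varepsilon$ is independent of $(X,U)$, with density $h$ and distribution function $H$. Feng et al. (2015) expand $\beta$ in B-splines and minimize the Wilcoxon dispersion of Jaeckel (1972) plus the SCAD penalty of Fan and Li (2001). Their oracle theorems concern the minimizer. In practice they run an iteration that combines the rank weights of Sievers and Abebe (2004) with a local quadratic approximation of the penalty. They report that it always converged in their experiments, usually within ten steps, and they ask for a convergence theory. It is therefore natural to ask how far the oracle property extends from the minimizer to the computed estimate.

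Reweighted least squares for rank estimation was studied by Cheng and Hettmansperger (1983) and Sievers and Abebe (2004). To our knowledge, their asymptotic results concern a fixed number of steps in unpenalized models of fixed dimension. He and Portnoy (1992) showed, for a different reweighting rule, that one step retains a fixed multiple of the initial error. Linearizing a single step is thus a classical idea, and we claim no novelty for it. Hunter and Li (2005) analysed the quadratic approximation of the penalty as a majorization, but the rank weights need not majorize the loss. Zou and Li (2008) proved the oracle property for one-step penalized likelihood estimators. More recently, Tu et al. (2026) and Chen et al. (2026) gave guarantees for subgradient methods in rank regression with suitably chosen step sizes. In the present algorithm the weights dictate the step size, so those results do not apply.

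In this paper we follow the iteration over an unbounded number of steps. Let $m$ be the median of $\varepsilon$, and put
$$w(e)=\frac{H(e)-1/2}{e-m},\qquad \omega=Ew(\varepsilon),\qquad \tau=\int h^2,\qquad \kappa=\frac{\tau}{\omega}, \tag{2}$$
with $w(m)=h(m)$. Under the conditions of Sect. 3, we show that $\kappa=2$ separates the error laws for which all iterates are oracle-equivalent from those for which the oracle rate is lost.

The negative half does not follow from linearization. Started at the unpenalized rank estimator, the first step lands on the oracle estimator to first order, whatever the value of $\kappa$. The instability grows out of a second-order term of size $K/n$. We bound this term from below and control the discontinuous rank score on a still finer scale.

Section 2 defines the algorithm and shows that it does not converge. Section 3 gives the threshold and the inconsistency example. Section 4 gives sharp bounds for $\kappa$, and Sect. 5 contains some remarks. All proofs are in the Appendix.

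## 2 Methodology

### 2.1 The computational algorithm

The data are $n$ independent observations from (1). Let $B(u)\in\mathbb R^K$ be the B-spline basis of a fixed degree with equally spaced knots. Put
$$z=\sqrt K\,X\otimes B(U),\qquad R=K\int_0^1BB^T.$$
A vector $\gamma=(\gamma_1^T,\dots,\gamma_p^T)^T$ represents the functions $\sqrt KB^T\gamma_k$, whose $L_2$ norms are $\|\gamma_k\|_R=(\gamma_k^TR\gamma_k)^{1/2}$. The factor $\sqrt K$ does not affect the fitted functions.

Given $\gamma$, let $e_i=Y_i-z_i^T\gamma$, and let $\zeta$ be the median of these residuals. The centred midranks and the weights are
$$a_i=\frac1{2(n+1)}\sum_j\operatorname{sgn}(e_i-e_j),\qquad \hat w_i=\frac{a_i}{e_i-\zeta}\ge0 .$$
We set $\hat w_i=0$ if $e_i=\zeta$. Feng et al. (2015) also remove, temporarily, observations with very large weights. We formalize this by setting $\hat w_i=0$ at any step at which it would exceed a constant $M$.

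The SCAD derivative $p_\lambda'$ is nonnegative, equals $\lambda$ on $(0,\lambda]$, and vanishes on $[a_0\lambda,\infty)$, where $a_0=3.7$. Let $\Lambda$ be block diagonal with blocks $p'_\lambda(\|\gamma_k\|_R)R/(2\|\gamma_k\|_R)$, and define
$$W=\frac1n\sum_i\hat w_iz_iz_i^T,\qquad \tilde S=\frac1n\sum_i\hat w_i(e_i-\zeta)z_i .$$
Equation (6) of Feng et al. (2015), divided by $n$, is the update
$$(W+\Lambda)\gamma^+=W\gamma+\tilde S. \tag{3}$$
A block equal to zero stays at zero, and its rows are deleted. The step is *defined* if the remaining matrix is nonsingular.

### 2.2 Convergence for a fixed sample

**Theorem 1** *Suppose each coordinate of $X$ has an atomless distribution. Fix $n$, $K$ and $M<\infty$. With probability one, there is no $\lambda\ge0$ and no initial value for which (3) is defined at every step and converges to a limit with $\|\gamma_k\|_R>a_0\lambda$ for some $k$.*

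A consistent estimator of a nonzero coefficient function eventually has norm above $a_0\lambda$ when $\lambda\to0$. Hence the estimator covered by the oracle theory is not the limit of the algorithm. What remains to be decided is whether the iterates stay close to it.

## 3 Stability of the iteration

### 3.1 Asymptotic properties

Let $p$ and $\beta$ be fixed. Suppose that $\beta_1,\dots,\beta_s$ are nonzero in $L_2$ and the others vanish, where $1\le s<p$. The subscripts $A$ and $I$ denote the relevant and irrelevant blocks. Let $\rho_n$ be the best uniform spline approximation error of $\beta$, and define
$$\theta_n=\sqrt{K/n},\qquad \delta_n=K\sqrt{\log n/n},\qquad r_n=K^{5/2}(\log n)^2/n^2 .$$
The tuning parameter $\lambda=\lambda_n$ is nonrandom. We use the following conditions.

- **(A1)** The density of $U$ is bounded away from zero and infinity on $[0,1]$. The vector $X$ is bounded and $E(X\mid U)=0$. Given $U$, it has a density bounded uniformly in $U$.
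- **(A2)** The density $h$ is Lipschitz, is positive at its median, and has finite Fisher information. The cut-off satisfies $M>\sup h$.
- **(A3)** $K^3\log^2n/n\to0$, $\rho_n=O(\theta_n)$, $\lambda_n\to0$ and $\lambda_n/\theta_n\to\infty$.
- **(A4)** $\lambda_n/\delta_n\to\infty$.

*Remark 1* These conditions describe a subclass of the models and tuning sequences allowed in Theorems 3 and 4 of Feng et al. (2015). They permit $K\asymp n^{1/(2\nu+1)}$ for smoothness $\nu>1$ and splines of sufficient degree. They also cover the linear model, where $K=1$. Condition (A4) is used only for the negative results.

Let $\hat\beta^{(t)}$ be the $t$th iterate. As Feng et al. (2015) recommend, $\hat\beta^{(0)}$ is any minimizer of the unpenalized loss $\sum_{i<j}|e_i-e_j|$. The oracle estimator $\hat\beta^{or}$ is any minimizer of this loss subject to $\gamma_I=0$. It satisfies $\|\hat\beta^{or}-\beta\|_{L_2}=O_p(\theta_n)$.

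**Theorem 2** *Suppose (A1)–(A3) hold.*

*(i) For every value of $\kappa$, $\|\hat\beta^{(1)}-\hat\beta^{or}\|_{L_2}=o_p(\theta_n)$, and this first iterate is defined with probability tending to one.*

*(ii) Let $\kappa<2$ and $|1-\kappa|<q<1$. There is a constant $C$ such that, with probability tending to one, all steps are defined and*
$$\|\hat\beta^{(t)}-\hat\beta^{or}\|_{L_2}\le q^t\theta_n+Cr_n\quad\text{for all }t\ge1 .$$
*Moreover, the supremum of the left side over $t\ge1$ is $o_p(\theta_n)$.*

*(iii) Let $\kappa>2$, and suppose (A4) also holds. There are $c,C>0$ such that, with probability tending to one, some $t^*\le C\log n$ satisfies*
$$\|\hat\beta^{(t^*)}-\beta\|_{L_2}\ge c\min(\lambda_n,K^{-1/2})\gg\theta_n .$$
*For any given tolerance of order $o(K/n)$, with probability tending to one every step up to $t^*$ has $L_2$ length above that tolerance.*

In case (ii) the iterates never converge, by Theorem 1, but after $O(\log n)$ steps they stay within $Cr_n$ of the oracle estimator. Their uniform distance from it is then $o(1/n)$, so they share its pointwise limit distributions. In case (iii) further iteration destroys an estimate that was already efficient.

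### 3.2 Inconsistency of the iterates

With one more condition on the design, the error can be followed until it is of constant order.

- **(A5)** $E(X_I\mid X_A,U)=0$.

**Theorem 3** *Suppose (A1) and (A3)–(A5) hold.*

*(i) If (A2) holds and $\kappa>2$, there are $\eta,C>0$ such that, with probability tending to one, $\|\hat\beta^{(t)}-\beta\|_\infty\ge\eta$ for some $t\le C\log n$.*

*(ii) There is an infinitely differentiable density $h$, not depending on $n$, that satisfies (A2) for every $M>\sup h$ and has the following property. For each such $M$ there are $\eta,C>0$ such that, with probability tending to one, all steps are defined and*
$$\|\hat\beta^{(t)}-\beta\|_\infty\ge\eta,\qquad \|\hat\beta^{(t+1)}-\hat\beta^{(t)}\|_\infty\ge\eta\qquad\text{for all }t\ge C\log n .$$

The initial value is uniformly consistent in both parts, so the inconsistency is produced by the algorithm itself.

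## 4 Values of the stability index

The function $w$ in (2) is the average of $h$ between the median and $e$. This links $\kappa$ to Hardy's inequality.

**Theorem 4** *For densities satisfying (A2), $\kappa=2\int h^2\big/\int w^2$, and the following hold.*

*(i) $\kappa>1/2$. The infimum is $1/2$, even among symmetric unimodal densities.*

*(ii) Among symmetric unimodal densities, the supremum of $\kappa$ is $1$.*

*(iii) Among log-concave densities, the supremum of $\kappa$ is*
$$2\Big/\int_1^2y^{-1}2^y\,dy=1.040\ldots,$$
*the value for the exponential distribution.*

*(iv) If $\log\varepsilon\sim N(0,\varsigma^2)$ and $c_*=\sqrt2\log(1+\sqrt2)$, then*
$$\frac{e^{\varsigma^2/4}}{c_*+\varsigma^2/12}\le\kappa\le\frac{e^{\varsigma^2/4}}{c_*}.$$
*In particular, $\kappa<1.04$ for $\varsigma=1$, and $\kappa>2$ for every $\varsigma\ge2.2$.*

The normal, $t(3)$, contaminated normal and standard lognormal laws therefore all have $|1-\kappa|<1/2$. For them, one may take $q<1/2$ in Theorem 2(ii), so ten steps shrink the geometric term by a factor above $1000$. This agrees with the experience of Feng et al. (2015). A more skewed lognormal law already lies on the unstable side.

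## 5 Discussion

The oracle property of the minimizer cannot be extended to the iterates of (3) without a restriction on the error law. Under (A1)–(A4), the restriction is $\kappa<2$, apart from the boundary case $\kappa=2$, which we have not decided. Theorem 2(i) gives a simple remedy for estimation: start from the exact unpenalized estimator and stop after one step.

Our proofs use the cut-off $M$ and do not cover the iteration without it. Theorems 2 and 3 do not treat a data-driven $\lambda$ or a growing $p$. We do not know whether the permanent inconsistency of Theorem 3(ii) occurs for every density with $\kappa>2$.

## Appendix: Proofs of Theorems

*Proof of Theorem 1* Suppose such a convergent sequence exists. For large $t$, block $k$ of $\Lambda$ is zero, so (3) gives $\{W(\gamma^+-\gamma)\}_k=\tilde S_k$. The weights are at most $M$, and hence $\tilde S_k\to0$. Since the B-splines sum to one,
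$$\sum_i\tilde a_iX_{ik}\to0,\qquad\text{where }\tilde a_i=\hat w_i(e_i-\zeta)\in\{0,a_i\}.$$
The vector $\tilde a$ lies in a fixed finite set. Almost surely, $\sum_ic_iX_{ik}\ne0$ for every $k$ and every nonzero $c$ in this set. Thus $\tilde a=0$ for large $t$. All weights then vanish, and block $k$ of $W+\Lambda$ is zero. The step is not defined, a contradiction. □

**Notation.** Shifting all responses does not change (3), so we take the median of $\varepsilon$ to be zero. We drop the subscript $n$ and put
$$x=K\log n,\qquad \alpha=\sqrt{x/n},\qquad \ell=\min(\lambda,K^{-1/2}).$$
Then $\delta=\sqrt K\alpha$ and $r=\sqrt Kx^2/n^2$. By (A3),
$$\sqrt K\theta=o(\delta),\quad \sqrt K\delta\to0,\quad \delta=o(n^{-1/6}),\quad \delta^2=o(\theta),\quad r=o(\theta^3).$$

Let $\gamma^\circ$ be a best spline approximation, with $\gamma_I^\circ=0$. Write $b=\gamma-\gamma^\circ$, and let $b_t$ and $b^{or}$ correspond to the estimators above. Put
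$$\Delta=X^T\beta(U)-z^T\gamma^\circ,\qquad v(b)=\Delta-z^Tb,\qquad e(b)=\varepsilon+v(b).$$
Let $F_b$ and $f_b$ be the distribution function and density of $e(b)$.

We write $|\cdot|$ for the Euclidean or spectral norm, $\|b\|_*=\sqrt K\max_j|b_j|$, and $\mathcal B=\{\|b\|_*\le1\}$. Uniformly in $K$, the norms $|b|$ and $\|b\|_*$ are equivalent to the $L_2$ and supremum norms of the corresponding spline (de Boor 2001). Also $|b|/\sqrt p\le\|b\|_*\le\sqrt K|b|$. With $G=Ezz^T$, (A1) gives, for unit vectors $u$,
$$|z|\le C\sqrt K,\quad Ez=0,\quad E|z_j|\le C/\sqrt K,\quad c\le u^TGu\le C,\quad E\{|z_A|^2(u^Tz)^2\}\ge cK. \tag{4}$$
The lower bounds hold because, given $U$, the vector $X$ falls in any sufficiently thin slab with probability at most $1/4$. Furthermore, $|v(b)|\le C(\theta+\|b\|_*)$ and $E|v(b)|\le C(\theta+|b|)$.

Let $\xi_i=(X_i,U_i,\varepsilon_i)$. The symbols $P_n$, $P$ and $U_n$ denote the empirical mean, the expectation and the average over pairs. A subscript $12$ denotes a difference, as in $z_{12}=z_1-z_2$. Constants $c,C$ do not depend on $n$ or on the number $L$ introduced below. We use three standard tools.

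**(T1)** Let $N_\phi(\xi)$ be symmetric matrices indexed by a set of dimension $O(K)$ and diameter at most $n^C$. Suppose that $|u^TN_\phi u|\le\sigma_\phi\{(u^Tz)^2+1\}$ for unit $u$, where $\sigma_\phi\ge1/n$, and that $N_\phi$ and $\sigma_\phi$ are $n^C$-Lipschitz in $\phi$. Then, with probability tending to one, $|(P_n-P)N_\phi|\le C\delta\sigma_\phi$ for all $\phi$. This follows from Bernstein's inequality, with variance $CK\sigma_\phi^2$ and range $CK\sigma_\phi$, on a net of $e^{O(x)}$ pairs $(\phi,u)$.

**(T2)** For a class of sets of VC dimension $O(K)$, with probability tending to one, every set $D$ in the class satisfies $|(P_n-P)1_D|\le C(\alpha\sqrt{P1_D}+\alpha^2)$ (Boucheron et al. 2005, Theorem 5.1). Apply this to the sets $\{(u^Tz)^2>t,\ e(b)\in J\}$, with $J$ an interval. Integrating over $t\in[0,CK]$ and using the Cauchy–Schwarz inequality, we obtain, for all $b$ and $J$,
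$$|(P_n-P)1\{e(b)\in J\}|\le C(\alpha\sqrt{l_J}+\alpha^2),\qquad |(P_n-P)zz^T1\{e(b)\in J\}|\le C(\delta\sqrt{l_J}+\delta^2). \tag{5}$$
Here $l_J$ is the smaller of $1$ and the length of $J$.

**(T3)** For a bounded, symmetric, completely degenerate kernel $k$ and $y\ge1$, with probability at least $1-Ce^{-y}$,
$$|U_nk|\le C\Big\{(Ek^2)^{1/2}\frac yn+\sup_\xi\{Ek^2(\xi,\xi_2)\}^{1/2}\Big(\frac yn\Big)^{3/2}+\|k\|_\infty\Big(\frac yn\Big)^2\Big\}$$
(Giné et al. 2000; Houdré and Reynaud-Bouret 2003).

Define the rank score and its population version by
$$S(b)=\frac1n\sum_ia_iz_i=\frac{n-1}{4(n+1)}U_n\{z_{12}\operatorname{sgn}e_{12}(b)\},\qquad \bar S(b)=E[z\{F_b(e(b))-\tfrac12\}].$$
Put $E_n=(P_n-P)\{h(\varepsilon)(zz^T+G)\}$ and $T=P_n[z\{H(\varepsilon)-1/2\}]$. Lemmas 1–5 assume (A1)–(A3).

**Lemma 1** *With probability tending to one, $|E_n|\le C\delta$ and the following hold for all $b,b'\in\mathcal B$. At most $Cx^2$ pairs of residuals are tied at $b$. With $d=b'-b$ and $\sigma=\theta+\max(\|b\|_*,\|b'\|_*)$,*
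$$S(b')-S(b)=\bar S(b')-\bar S(b)-E_nd+O(\delta\sigma|d|+\sqrt{r|d|}+r), \tag{6}$$
$$\bar S(b')-\bar S(b)=-\tau Gd+O(\sigma^2|d|). \tag{7}$$
*Moreover, $\bar S(0)=O(\theta)$, $T=O_p(\theta)$ and $S(0)=\bar S(0)+T+O_p(\theta^2)$.*

*Proof* Let $g$ be the density of $\varepsilon_{12}$. Since $\int h'^2<\infty$,
$$0\le\tau-g(t)=\tfrac12\int\{h(y+t)-h(y)\}^2dy\le Ct^2.$$
The derivative of $\bar S$ is $-\frac12E\{z_{12}z_{12}^Tg(v_{12}(b))\}$, and $Ez_{12}z_{12}^T=2G$. This proves (7).

Now take the Hoeffding decomposition of $S$. Up to the factor $(n-1)/(n+1)$, its mean is $\bar S$ and its linear part has derivative $-(P_n-P)N_b$, where
$$N_b(\xi_1)=E\{z_{12}z_{12}^T\,h(\varepsilon_1+v_{12}(b))\mid\xi_1\}.$$
Replacing $v_{12}$ by zero turns $N_b$ into $h(\varepsilon_1)(z_1z_1^T+G)$. Since $h$ is Lipschitz, (T1) gives $|E_n|\le C\delta$ and $(P_n-P)N_b=E_n+O(\delta\sigma)$.

For the degenerate part, fix a unit vector $u$ and let
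$$k=u^Tz_{12}\{\operatorname{sgn}e_{12}(b')-\operatorname{sgn}e_{12}(b)\}.$$
This kernel vanishes unless $|e_{12}(b)|\le C\sqrt K|d|$. Hence
$$\|k\|_\infty\le C\sqrt K,\qquad Ek^2\le C\sqrt K|d|,\qquad \sup_\xi Ek^2(\xi,\xi_2)\le CK^{3/2}|d|,$$
and its degenerate projection obeys the same bounds. Apply (T3) with $y=Cx$. The resulting bound $C(\sqrt{r|d|}+r)$ holds simultaneously for $u$ in a $1/2$-net of the sphere and $b,b'$ in an $n^{-5}$-net of $\mathcal B$.

Apply the same argument to the kernel $1\{|e_{12}(b)|\le n^{-4}\}$, whose conditional mean is $O(n^{-4})$. At every net point, at most $Cx^2$ pairs of residuals are within $n^{-4}$ of each other. Only these pairs can be tied, or can change order, at a point within distance $n^{-5}$. Moving to the nearest net point therefore changes $S$ by $O(r)$, and changes its mean and linear parts by $O(Kn^{-5})$. This proves (6) and the bound on ties.

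Finally, $|\Delta|\le C\theta$ gives $\bar S(0)=O(\theta)$, and $E|T|^2\le C\theta^2$. At $b=0$, the linear part differs from $T$ by $O_p(\theta\sqrt{K/n})$, and the degenerate part is $O_p(\sqrt K/n)$. □

For the weights, define $w_{b,m}(e)=\int_0^1f_b(m+t(e-m))\,dt$. This function is at most $\sup h$ and is Lipschitz in $(b,m,e)$.

**Lemma 2** *With probability tending to one, the following hold for all $b\in\mathcal B$, where $\zeta=\zeta(b)$.*

*(a) $|\tilde S(b)-S(b)|\le Cr$ and $|F_b(\zeta)-1/2|\le C\alpha$.*

*(b) $W(b)=E\{zz^Tw_{b,m}(e(b))\}\big|_{m=\zeta}+O(\delta)$.*

*(c) $W(b)=\omega G+O(\delta+\|b\|_*)$.*

*(d) For each fixed $L$, uniformly over $|b|\le L\theta$, there is a scalar $c(b)=O(\delta)$ such that*
$$W(b)=E\{zz^Tw(e(b))\}+(P_n-P)\{zz^Tw(\varepsilon)\}+c(b)G+o(\theta).$$

*Proof* Let $\hat A(e)=\sum_j\operatorname{sgn}(e-e_j)/\{2(n+1)\}$, so that $a_i=\hat A(e_i)$. By (5), $|\hat A-F_b+1/2|\le C\alpha$ and
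$$|\hat A(e)-\hat A(e')-F_b(e)+F_b(e')|\le C(\alpha|e-e'|^{1/2}+\alpha^2). \tag{8}$$
At most $Cx$ residuals equal $\zeta$, so $|\hat A(\zeta)|\le C\alpha^2$. This gives the second claim of (a), and shows that $\zeta$ is bounded.

Take $e'=\zeta$ in (8). Since $M>\sup h$, a weight is set to zero only if $|e_i-\zeta|\le C\alpha^2$. There are at most $Cx$ such observations, and each has $|a_i|\le C\alpha^2$. This proves (a). The same comparison gives
$$|\hat w_i-w_{b,\zeta}(e_i)|\le C\varpi_i,\qquad \varpi_i=\min(1,\alpha|e_i-\zeta|^{-1/2}).$$
For $\mu\le1$, (5) implies $|P_nzz^T1\{|e-\zeta|\le\mu\}|\le C(\mu+\delta^2)$. Integrating over the level sets of $\varpi$ yields
$$|P_nzz^T\varpi1\{|e-\zeta|\le\mu\}|\le C\int_0^1\min(\mu,\alpha^2t^{-2})\,dt+C\delta^2\le C(\alpha\sqrt\mu+\delta^2). \tag{9}$$
This also holds with $zz^T$ replaced by $1$. Taking $\mu=1$, and using $\varpi\le\alpha$ elsewhere, we obtain (b) from (T1).

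Both $\|f_b-h\|_\infty$ and $\|F_b-H\|_\infty$ are $O(\theta+|b|)$. As $h(0)>0$, it follows that $\zeta$ and $\|w_{b,\zeta}-w\|_\infty$ are $O(\alpha+|b|)$. Since $w$ is Lipschitz, (c) follows.

For (d), put $\varphi_i=\hat w_i-w(e_i)$ and $c(b)=P_n\varphi$. For large $n$ we have $|\varphi_i|\le C(\varpi_i+\alpha)$, so $c(b)=O(\delta)$. By (T1),
$$(P_n-P)[zz^T\{w(e(b))-w(\varepsilon)\}]=O(L\delta\sqrt K\theta)=o(\theta).$$
It remains to show that $P_n\{(zz^T-G)\varphi\}=o(\theta)$.

Set $\mu=\log^{-2}n$. By (9), the observations with $|e_i-\zeta|\le\mu$ contribute $O(\alpha\sqrt\mu+\delta^2)=o(\theta)$. For the others,
$$\varphi_i=\frac{\nu(e_i)}{e_i-\zeta},\qquad \nu=\hat A-H+\tfrac12+\zeta w,\qquad |\nu|\le C\alpha .$$
Thus $|\varphi_i|\le C\alpha\mu$ when $|e_i-\zeta|>1/\mu$. Divide the remaining range into $O(\mu^{-5})$ intervals of length at most $\mu^4$. By (8), on each of them $\nu$ oscillates by $O(\alpha\mu^2)$. So $\varphi$ is within $O(\alpha\mu)$ of a constant of size $O(\alpha/\mu)$.

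For any interval $J$, we have $P_n[(zz^T-G)1\{e(b)\in J\}]=O(\delta)$. Indeed, (5) controls the deviation from the mean, and the mean is $O(\sup|v(b)|)=O(\delta)$ because $\varepsilon$ is independent of $z$. The total contribution is $O(\alpha\mu+\alpha\delta\mu^{-6})=o(\theta)$. □

For $L\ge1$, let $\mathcal E_L$ be the event that the uniform conclusions of Lemmas 1 and 2 hold and $|S(0)|\le L\theta$. Then $\liminf_nP(\mathcal E_L)\to1$ as $L\to\infty$. On this event we argue for fixed $L$ and large $n$.

**Lemma 3** *On $\mathcal E_L$, $|b_0|+|b^{or}|\le CL\theta$ and $|S(b_0)|+|S_A(b^{or})|\le Cr$. There is also $\eta_0>0$ such that the step $b\mapsto b^+$ is defined whenever $|b|\le\eta_0\ell$. For such $b$, put $y=S_A(b)$, $y^+=S_A(b^+)$, $V=|y|+|b_I|$ and $\sigma=\delta+\sqrt K|b|$. Then*
$$|b^+|\le C(|b|+L\theta),\qquad |b_I^+|\le C|b_I|(|b|+L\theta)/\lambda\le|b_I|, \tag{10}$$
$$|y^+-(1-\kappa)y|\le C(\sigma V+\sqrt{rV}+r), \tag{11}$$
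$$|b-b^{or}|\le C(V+r). \tag{12}$$

*Proof* The rank loss is convex, and $-2n(n+1)S$ is a subgradient. By Lemma 1, $b^TS(b)<0$ on the sphere $|b|=CL\theta$ for a suitable $C$. Hence all minimizers, with or without the constraint $b_I=0$, lie inside this sphere. At a minimizer, zero is a subgradient in the free coordinates. It differs from the subgradient above only through the $O(x^2)$ tied pairs. This proves the first assertions.

For small $\eta_0$, Lemma 2(c) bounds $W$ below by a positive multiple of the identity. Also $\Lambda_A=0$, and the eigenvalues of $\Lambda_I$ are at least $c\lambda/|b_I|$. With $d=b^+-b$, equation (3) becomes
$$(W+\Lambda)b^+=Wb+\tilde S,\qquad (Wd)_A=\tilde S_A,\qquad \Lambda_Ib_I^+=(\tilde S-Wd)_I. \tag{13}$$
Lemmas 1 and 2 give $|\tilde S|\le C(|b|+L\theta)$, and (10) follows. In particular, $b^+\in\mathcal B$.

The middle equation of (13) gives $|d|\le C(V+r)$ and $\omega(Gd)_A=y+O(\sigma|d|+r)$. Lemma 1 gives
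$$y^+=y-\tau(Gd)_A+O(\sigma|d|+\sqrt{r|d|}+r).$$
Together these prove (11). For (12), apply Lemma 1 to the pair $b,b^{or}$, invert $G_{AA}$, and absorb the terms in $|b-b^{or}|$ by taking $\eta_0$ small. □

Write $y_t=S_A(b_t)$. The next lemma is the lower bound that starts the instability.

**Lemma 4** *If (A4) holds and $\kappa\ne1$, then*
$$\lim_{L\to\infty}\limsup_nP(|y_1|<\theta^2/L)=0 .$$

*Proof* Let $d=b_1-b_0=O_p(\theta)$. Both $y_0$ and $\{W(b_0)d\}_A$ are $O_p(r)$, so Lemma 1 gives
$$y_1=[\{\kappa W(b_0)-\tau G-E_n\}d]_A+o_p(\theta^2).$$
Lemma 2(c) gives $(Gd)_A=O_p(\delta\theta)$. Since $\delta^2=o(\theta)$, a term $O_p(\delta)G$ inside the braces is negligible. Put
$$\chi=\kappa w-h,\qquad \Xi=P_n\{\chi(\varepsilon)zz^T\},\qquad \Gamma(b)=\kappa E\{zz^Tw(e(b))\}-\tau G .$$
Note that $E\chi(\varepsilon)=0$. By Lemma 2(d),
$$y_1=[\{\Gamma(b_0)+\Xi\}d]_A+o_p(\theta^2). \tag{14}$$
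Here $|\Gamma(b_0)|+|\Xi|=O_p(\delta)$, and $\Gamma$ is $C\sqrt K$-Lipschitz.

Decompose $\chi=c_0(H-1/2)+\chi_\perp$ orthogonally in $L_2(h)$, and let $\Xi=\Xi_1+\Xi_2$ be the corresponding decomposition. The function $\chi_\perp$ is continuous and $\chi_\perp(0)=(\kappa-1)h(0)\ne0$. Hence $E\chi_\perp^2(\varepsilon)>0$.

We now use Theorem 1.1 of Zhai (2018). For i.i.d. centred vectors in $\mathbb R^D$ of norm at most $b_*$, it bounds the quadratic Wasserstein distance between their normalized sum and the Gaussian law with the same covariance by $5\sqrt D\,b_*(1+\log n)/\sqrt n$. The summands of $(T/\sqrt K,\Xi_1/K,\Xi_2/K)$ are centred and bounded. They lie in a space of dimension $O(K)$, because B-splines have local support. We can therefore couple $(T,\Xi_1,\Xi_2)$ with a centred Gaussian triple $(T',\Xi_1',\Xi_2')$ of the same covariance so that
$$T-T'=O_p(\theta^2\log n),\qquad \Xi_j-\Xi'_j=O_p(K^{3/2}\log n/n)=o_p(\theta).$$
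By orthogonality and the independence of $\varepsilon$ and $z$, the matrix $\Xi_2'$ is independent of $(T',\Xi_1')$.

Let $b'=(\tau G)^{-1}\{\bar S(0)+T'\}$, and define $d'$ by $d'_I=-b'_I$ and $(Gd')_A=0$. Lemma 1 and $S(b_0)=O_p(r)$ give
$$b_0-b'=O_p(\delta\theta+\theta^2\log n)=o_p(\theta^2/\delta).$$
By (10) and (A4), $b_{1,I}=O_p(\theta^2/\lambda)=o_p(\theta^2/\delta)$. It follows that $d-d'=o_p(\theta^2/\delta)$. Substituting in (14), we get
$$y_1=[\{\Gamma(b')+\Xi_1'+\Xi_2'\}d']_A+o_p(\theta^2).$$
Given $(T',\Xi_1')$, the leading term is Gaussian. By (4), the trace of its covariance is
$$n^{-1}E\chi_\perp^2(\varepsilon)\,E\{|z_A|^2(z^Td')^2\}\ge c\theta^2|b'_I|^2 .$$
The vector $b'_I$ is itself Gaussian, and its covariance has trace at least $c\theta^2$.

Finally, let $Z$ be Gaussian with any mean and covariance $\Sigma$. Then
$$Ee^{-|Z|^2/(2a)}\le\det(\mathrm{Id}+\Sigma/a)^{-1/2}\le(1+\operatorname{tr}\Sigma/a)^{-1/2}.$$
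Markov's inequality gives $P(|Z|^2\le t^2\operatorname{tr}\Sigma)\le\sqrt e\,t$. Applying this twice proves the lemma. □

*Proof of Theorem 2* Work on $\mathcal E_L$, and let $V_t=|y_t|+|b_{t,I}|$.

(i) We have $y_0=O(r)$ and $V_0\le CL\theta$. By (10) and (11),
$$|b_{1,I}|\le CL^2\theta^2/\lambda=o(\theta),\qquad y_1=o(\theta).$$
Now use (12).

(ii) As long as $|b_t|\le CL\theta$, (10) and (11) give $V_{t+1}\le qV_t+Cr$, with $C$ depending on $q$. By (12) and induction,
$$|b_t-b^{or}|\le C(q^{t-1}V_1+r)=o(\theta)$$
for every $t\ge1$. This also keeps $b_t$ in the required ball. Since $V_1=o(\theta)$, the assertions follow on letting $L\to\infty$.

(iii) Add the event $|y_1|\ge\theta^2/L$ from Lemma 4. Fix $1<q<\kappa-1$ and a small $\eta\le\eta_0$. Let $t^*$ be the first time at which $|b_t|>\eta\ell$. By (10),
$$|b_{t,I}|\le CL^2\theta^2/\lambda\qquad(1\le t\le t^*).$$
Suppose that $1\le t<t^*$ and $|y_t|\ge\theta^2/L$. By (12), the quantity $\sigma$ in (11) is at most $C(\delta+\sqrt K|y_t|)$. Condition (A4) then gives $\sigma|b_{t,I}|=o(|y_t|)$. Since $r=o(\theta^3)$, we also have $\sqrt{rV_t}+r=o(|y_t|)$. Finally, $\sigma|y_t|\le\{\eta+o(1)\}|y_t|$. For small $\eta$, (11) therefore gives
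$$|y_{t+1}|\ge q|y_t| .$$
The scores $y_t$ are bounded before $t^*$, so $t^*\le C\log n$. As $\rho_n=o(\ell)$, the error at time $t^*$ is at least $c\ell$.

For $0\le t<t^*$ we have $|y_{t+1}-y_t|\ge c\theta^2/L$. Lemma 1 bounds the left side by $C(|b_{t+1}-b_t|+r)$. This gives the assertion about step lengths. Let $L\to\infty$. □

The proof works for every sufficiently small $\eta$. At the exit time it also shows that
$$|b_{t^*,I}|\le\theta,\qquad \|b_{t^*}\|_*\le C\eta,\qquad \|b_{t^*}\|_*/\delta\to\infty. \tag{15}$$

To continue in the supremum norm, order the coordinates by knot. Matrices of the form $P_n(zz^T\varphi)$ or $P(zz^T\varphi)$ then have bounded bandwidth. Their operator norm for $\|\cdot\|_*$ is thus at most a constant times their spectral norm. If such a matrix $N$ has eigenvalues in $[c,C]$, its inverse is also bounded for $\|\cdot\|_*$ (Demko 1977). Indeed, the $j$th term of the Neumann series has bandwidth $O(j)$ and spectral norm $O((1-c/C)^j)$.

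Let $v'$ be an independent copy of $v(b)$, and put
$$\bar g_b(v)=\int_0^1Eg(tv-v')\,dt,\qquad D_b=E\{z_Az_A^T\bar g_b(v(b))\}.$$
Since $Ez=0$, we have $\bar S(b)=E\{z\,v(b)\,\bar g_b(v(b))\}$.

**Lemma 5** *Suppose (A4) and (A5) hold. On $\mathcal E_L$, let $b\in\mathcal B$ satisfy $|b_I|\le\theta$ and $\Lambda_A=0$, and suppose the eigenvalues of $W(b)$ are at least $c$. Then $|b_I^+|\le\theta$, and*
$$W_{AA}(b_A^+-b_A)=\bar S_A(b)+R_1=-D_bb_A+R_2, \tag{16}$$
*where $\|R_j\|_*\le C\delta+o(1)\|b\|_*$.*

*Proof* Lemmas 1 and 2(a) give $|\tilde S-\bar S|\le C(L\theta+\delta|b|)$. Consider $\bar S_I(b)$ and the $IA$ block of the expectation in Lemma 2(b). By (A5), both would vanish if the term $z_I^Tb_I$ were deleted from $e(b)$. This term is $O(\delta)$, so $|\tilde S_I|+|W_{IA}|\le C\delta$.

By (13), $b^+$ is bounded and
$$c(\lambda/\theta)|b_I^+|\le C(\delta+|b_I^+|).$$
Hence $|b^+_I|\le\theta$ by (A4). The relevant rows of (13) now give the first equality in (16), since $\sqrt K\theta=o(\delta)$ and $\sqrt K\delta\to0$. The second equality follows from $|\Delta-z_I^Tb_I|\le C\delta$ and $E|z_j|\le C/\sqrt K$. □

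*Proof of Theorem 3* We work on the events used for Theorem 2(iii).

(i) If $\|b\|_*\le\eta_1$ with $\eta_1$ small, then $W_{AA}=\omega G_{AA}+O(\eta_1)$ and $D_b=\tau G_{AA}+O(\eta_1)$. By (16),
$$\|b_A^+-(1-\kappa)b_A\|_*\le C(\eta_1\|b\|_*+\delta).$$
So there is $q>1$ such that
$$\|b^+\|_*\ge q\|b\|_*\qquad\text{whenever }C\delta\le\|b\|_*\le\eta_1\text{ and }|b_I|\le\theta. \tag{17}$$
By (15), the norm exceeds $\eta_1$ within $O(\log n)$ further steps.

(ii) Mix the standard normal density with a lognormal density that has $\varsigma=2.2$ and is shifted to have median zero. By Theorem 4 and continuity in the mixing weight, some mixture $h_0$ has $\kappa=3/2$. Denote its other characteristics by $H_0,w_0,g_0,\tau_0,\omega_0$. Let $\psi$ be a smooth density supported in $[0,1]$ with finite Fisher information. For small $\vartheta>0$, set
$$h(e)=(1-\vartheta)h_0(e)+\vartheta^{-2}\psi\{(e-3)/\vartheta^3\}.$$
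This density is smooth and satisfies (A2). As $\vartheta\to0$, we have $\tau\ge\vartheta^{-1}\int\psi^2\to\infty$, while $\omega\le\max(\sup h_0,1/2)$. Thus $\kappa>2$.

The formulas in Lemmas 2(a), 2(b) and 5 are invariant under a shift of the errors, so we may keep the origin of $h_0$. Below, $O_0$ has constants that do not depend on $\vartheta$, and $n$ is large given $\vartheta$.

Let $\|b\|_*\le\sqrt\vartheta$ and $|b_I|\le\theta$. For small $\vartheta$, $\Lambda_A=0$. We have $F_b-H_0=O_0(\sqrt\vartheta)$ everywhere, and $f_b-h_0=O_0(\sqrt\vartheta)$ on $[-2,2]$. Hence $\zeta=O_0(\sqrt\vartheta)$. It follows that $w_{b,\zeta}-w_0=O_0(\sqrt\vartheta)$ everywhere: use the integral formula on $[-2,2]$ and the difference quotient outside it. By Lemma 2(b),
$$W(b)=\omega_0G+O_0(\sqrt\vartheta).$$
Next, $g=(1-\vartheta)^2g_0+g_1$, where $g_1\ge0$ and $\int g_1\le2\vartheta$. For $v=O_0(\sqrt\vartheta)$, this gives
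$$\bar g_b(v)\ge\tau_0-O_0(\sqrt\vartheta),\qquad v\,\bar g_b(v)=\tau_0v+O_0(\vartheta). \tag{18}$$

The second relation in (18) and the first equality in (16) yield
$$\|b_A^++b_A/2\|_*=O_0(\vartheta).$$
Fix $\vartheta$ small. Then the set $\{\|b\|_*\le\sqrt\vartheta,\ |b_I|\le\theta\}$ is mapped into itself. By (15), with $\eta$ small, it contains $b_{t^*}$.

On this set, the first relation in (18) and $\tau_0=3\omega_0/2$ show that both $D_b$ and $D_b-W_{AA}$ have eigenvalues bounded away from zero and infinity. Inverting each of them in (16), we obtain
$$\min(\|b^+\|_*,\|b^+-b\|_*)\ge c\|b\|_*-C\delta. \tag{19}$$
By part (i), $\|b_t\|_*$ exceeds $\eta_1$ within $O(\log n)$ steps. From above $\eta_1$, one step cannot take it below $c\eta_1/2$, by (19). Between $c\eta_1/2$ and $\eta_1$ it increases, by (17). Hence it stays at least $\min(c/2,1)\eta_1$ for ever, and (19) also bounds every later step from below. □

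*Proof of Theorem 4* Centre $h$ at its median. Integration by parts gives
$$\omega=\int\frac{(H(e)-1/2)\,h(e)}{e}\,de=\frac12\int w^2,$$
which is the stated formula for $\kappa$.

(i) We follow the usual proof of Hardy's inequality (Hardy et al. 1952). By the Cauchy–Schwarz inequality, $\omega=\int wh\le\sqrt{2\omega\tau}$, so $\kappa\ge1/2$. Equality would make $w$ proportional to $h$. Since $w(0)=h(0)>0$, this would force $w=h$ and $\kappa=1$, a contradiction.

For sharpness, take $h$ proportional to $(1+e^2)^{-1/4}\exp(-e^2/N^2)$. The ratio $\int h^2/\int w^2$ does not depend on the normalization, so we omit it. As $N\to\infty$, $\int h^2\sim2\log N$. Also $w(e)\sim2|e|^{-1/2}$ uniformly for $\log N\le|e|\le N/\log N$. Thus $\int w^2\ge\{8+o(1)\}\log N$, and $\kappa\to1/2$.

(ii) Here $w\ge h$, so $\kappa\le1$. The uniform density has $\kappa=1$. Its convolutions with narrow normal densities are symmetric, unimodal and satisfy (A2). They converge in $L_2$, and $h\mapsto w$ is bounded on $L_2$ by Hardy's inequality. So their values of $\kappa$ tend to $1$.

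(iii) The function $f(u)=h(H^{-1}(u))$ is concave on $(0,1)$. We have $\tau=\int_0^1f$, and $\omega$ is the integral over $u$ of the harmonic mean of $f$ between $u$ and $1/2$. Thus $\tau$ is linear in $f$, while $\omega$ is concave and positively homogeneous. Every nonnegative concave function is a mixture of the tents $\min\{u/a,(1-u)/(1-a)\}$, $0\le a\le1$. By Jensen's inequality and symmetry, it suffices to consider
$$f_a(u)=\min\{(1-a)u/a,\ 1-u\},\qquad 0\le a\le1/2,$$
where $f_0(u)=1-u$ corresponds to the exponential law. We have $\tau(f_a)=(1-a)/2$. By convexity of $2^y/y$,
$$\omega(f_0)=\frac14\int_0^2\frac{t-1}{\log t}\,dt=\frac14\int_1^2\frac{2^y}y\,dy\ge\frac{\sqrt2}3>0.4714 .$$
For $u\ge a$, the harmonic means of $f_a$ and $f_0$ agree. For $u<a$, that of $f_0$ is at most $1/(2\log2)$, and that of $f_a$ is at least $u/(2a)$. Since $1/(2\log2)-1/4<0.4714$,
$$\omega(f_a)\ge\omega(f_0)-a\Big(\frac1{2\log2}-\frac14\Big)\ge(1-a)\,\omega(f_0).$$
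Hence $\kappa\le1/\{2\omega(f_0)\}$. Normal convolutions of the exponential density are log-concave, and they approach this value as in (ii).

(iv) Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Direct substitution gives
$$\tau=\frac{e^{\varsigma^2/4}}{2\sqrt\pi\,\varsigma},\qquad \omega=\int_0^\infty\phi(t)\{\Phi(t)-\tfrac12\}\coth(\varsigma t/2)\,dt .$$
Now use $1/y\le\coth y\le1/y+y/3$, together with
$$\int_0^\infty\frac{\phi(t)\{\Phi(t)-\frac12\}}{t}\,dt=\frac{\log(1+\sqrt2)}{2\sqrt{2\pi}},\qquad \int_0^\infty t\,\phi(t)\{\Phi(t)-\tfrac12\}\,dt=\frac1{4\sqrt\pi}.$$
This gives both bounds. The lower bound increases with $\varsigma$ and exceeds $2.03$ at $\varsigma=2.2$. The upper bound is below $1.031$ at $\varsigma=1$. □

## References

Boucheron S, Bousquet O, Lugosi G (2005) Theory of classification: a survey of some recent advances. ESAIM Probab Stat 9:323–375

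Chen X, Fu O, Tu J, Zhang Y (2026) Subgradient methods for nonsmooth sample average approximation. arXiv:2611.02534

Cheng KS, Hettmansperger TP (1983) Weighted least-squares rank estimates. Commun Stat Theory Methods 12:1069–1086

de Boor C (2001) A practical guide to splines, revised edn. Springer, New York

Demko S (1977) Inverses of band matrices and local convergence of spline projections. SIAM J Numer Anal 14:616–619

Fan J, Li R (2001) Variable selection via nonconcave penalized likelihood and its oracle properties. J Am Stat Assoc 96:1348–1360

Feng L, Zou C, Wang Z, Wei X, Chen B (2015) Robust spline-based variable selection in varying coefficient model. Metrika 78:85–118

Giné E, Latała R, Zinn J (2000) Exponential and moment inequalities for U-statistics. In: High dimensional probability II. Birkhäuser, Boston, pp 13–38

Hardy GH, Littlewood JE, Pólya G (1952) Inequalities, 2nd edn. Cambridge University Press, Cambridge

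He X, Portnoy S (1992) Reweighted LS estimators converge at the same rate as the initial estimator. Ann Stat 20:2161–2167

Houdré C, Reynaud-Bouret P (2003) Exponential inequalities, with constants, for U-statistics of order two. In: Stochastic inequalities and applications. Birkhäuser, Basel, pp 55–69

Hunter DR, Li R (2005) Variable selection using MM algorithms. Ann Stat 33:1617–1642

Jaeckel LA (1972) Estimating regression coefficients by minimizing the dispersion of the residuals. Ann Math Stat 43:1449–1458

Sievers GL, Abebe A (2004) Rank estimation of regression coefficients using iterated reweighted least squares. J Stat Comput Simul 74:821–831

Tu J, Wu S, Zhang Y, Zhou WX (2026) Generalized rank regression. arXiv:2605.23318

Zhai A (2018) A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. Probab Theory Relat Fields 170:821–845

Zou H, Li R (2008) One-step sparse estimates in nonconcave penalized likelihood models. Ann Stat 36:1509–1533
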